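# Distributed Algorithms with Efficiency Ratio 1 − κ/e − εκ for Multi-Agent Task Assignment with Submodular Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the task assignment problem of Qu, Brown and Li. Each agent selects one admissible task, the task utilities are normalized, nondecreasing and submodular with curvature $\kappa$, and agents communicate only if they share an admissible task. For $N$ agents, their distributed greedy algorithm attains $1/(1+\kappa)$ of the optimal utility in at most $N$ synchronous iterations. In this paper we raise the ratio to $1-\kappa/e-\varepsilon\kappa$, for any fixed $\varepsilon>0$, assuming that the agents know a common bound $d$ on the size of an admissible task set. A deterministic algorithm attains this ratio in $O(d)$ communication rounds. A randomized algorithm attains it in expectation in $O(\log d/\log\log d)$ rounds. Both use polynomially many utility evaluations and can run asynchronously. Their round counts do not depend on $N$, on the number of agents per task, or on the utility values. The randomized round count is optimal as a function of $d$: for $\kappa>0$, every fixed ratio above $1-\kappa$ requires $\Omega(\log d/\log\log d)$ rounds.

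## 1 Introduction

In multi-agent task assignment, every agent chooses one of its admissible tasks, and every task yields a utility determined by the agents that chose it. The goal is to maximize the total utility. Satellites choosing observation sites and vehicles choosing targets are standard examples. In these systems the utilities typically have diminishing returns, and an agent can only reach the agents near it.

For nondecreasing submodular utilities with curvature $\kappa\in[0,1]$, the centralized greedy algorithm attains $1/(1+\kappa)$ of the optimum [7]. Qu, Brown and Li [17] obtained the same ratio with an asynchronous algorithm that uses only local information and communication, and they showed that their analysis is tight. Two costs remain. Centralized algorithms can approach the larger ratio $1-\kappa/e$ [20]. Moreover, the distributed greedy algorithm admits one agent per task in each iteration, so it may need as many iterations as there are agents.

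In this paper we address both costs. We keep the information and communication structure of [17], and assume in addition that all agents know an accuracy $\varepsilon$ and a bound $d$ on the number of admissible tasks per agent. For fixed $\varepsilon$ we prove the following.

- A **deterministic** algorithm attains the ratio $1-\kappa/e-\varepsilon\kappa$ on every instance in $O(d)$ rounds (Theorem 2). Its number of utility evaluations is linear in the number of admissible pairs, with a constant exponential in $\varepsilon^{-1}\log\varepsilon^{-1}$.
- A **randomized** algorithm attains the same ratio in expectation in $O(\log d/\log\log d)$ rounds (Theorem 3(a)). Its number of evaluations is polynomial in $1/\varepsilon$ as well as in the instance size.
- For $\kappa>0$, the randomized round count is **optimal** as a function of $d$. With $o(\log d/\log\log d)$ rounds, one cannot improve by a constant on the ratio $1-\kappa$, which needs no communication at all (Theorem 3(b)).

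For $\varepsilon=1/8$ the new ratio already exceeds $1/(1+\kappa)$ for every $\kappa>0$. No ratio above $1-\kappa/e$ can be guaranteed for all $d$ with polynomially many evaluations (Appendix A).

### 1.1 Related Work

The centralized ratio $1-1/e$ is due to Vondrák [21], and its refinement $1-\kappa/e$ to Sviridenko, Vondrák and Ward [20]. In multi-agent control, randomized consensus-based methods approach $1-1/e$ [19], $(1-e^{-\kappa})/\kappa$ [18] and, in an online setting, $1-\kappa/e$ [22]. These methods handle more general objectives than ours, but they spread the agents' strategies through the network, and their error bounds depend on its size or connectivity. A recent local bidding method for task assignment recovers $1/(1+\kappa)$ when it follows the sequential greedy order [15]. Thus the value $1-\kappa/e$ is not new. Our contribution is to approach it deterministically in a number of rounds depending only on $d$ and $\varepsilon$, and to determine the optimal dependence on $d$ for randomized algorithms.

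In distributed computing, the closest results concern matching, which in bipartite graphs is a special case of our problem. For maximum degree $\Delta$, a constant approximation requires $\Omega(\log\Delta/\log\log\Delta)$ rounds [13], and this many rounds suffice [4]. Capacitated bipartite allocation has a constant approximation in a number of rounds logarithmic in the arboricity [14]. Our bounds hold for general submodular utilities and involve only the degree on the agents' side. Parallel submodular maximization [8] counts rounds of centrally coordinated queries, which is a different resource.

We build on several known ideas.

- Both algorithms split off a modular part as in [20], and give the remainder a growing weight as in Feldman [9].
- The deterministic algorithm uses the colored potential of Buchbinder and Feldman [5], which derandomizes that of Filmus and Ward [10]. Improving a solution while its sampling probability grows is the idea of the Poisson process of [11]. Charging an element its marginal value at insertion, and swapping only with a margin, comes from streaming algorithms [6,12].
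- The randomized algorithm implements continuous greedy [21]. It uses the observation of Bar-Yehuda, Censor-Hillel and Schwartzman [3] that an evenly split request either makes progress or eliminates most candidates. Its spending rule is in the spirit of budget pacing [2].
- The round lower bound adapts the cluster trees of Kuhn, Moscibroda and Wattenhofer [13].

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Let $\mathcal A$ be a set of $N$ agents and $\mathcal T$ a set of $M$ tasks, all with distinct identifiers. Agent $a$ has a nonempty admissible set $\mathcal T_a\subset\mathcal T$. Write $\mathcal A_\tau=\{a:\tau\in\mathcal T_a\}$, and discard tasks for which this set is empty. Task $\tau$ has a utility function $U_\tau:2^{\mathcal A}\to\mathbb R$. For a set $\Pi$ of admissible agent–task pairs, let $A_\tau(\Pi)=\{a:(a,\tau)\in\Pi\}$ and

$$U(\Pi)=\sum_{\tau\in\mathcal T}U_\tau(A_\tau(\Pi)).$$

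We call $\Pi$ *feasible* if it contains at most one pair per agent. Let $\Pi^*$ be a feasible profile of maximum utility. The *efficiency ratio* of $\Pi$ is $U(\Pi)/U(\Pi^*)$.

**Assumption 1** *The agents have the following resources.*

- ***Local information:*** *for each $\tau\in\mathcal T_a$, agent $a$ knows $\mathcal A_\tau$ and can evaluate $U_\tau$.*
- ***Communication graph:*** *$a$ and $a'$ are neighbors exactly when $\mathcal T_a\cap\mathcal T_{a'}\ne\emptyset$.*
- ***Common parameters:*** *all agents know $\varepsilon\in(0,1/2]$ and an integer $d\ge\max\{16,\max_a|\mathcal T_a|\}$.*

The algorithm of [17] uses the first two items. The third is our addition. In one *communication round*, each agent may send a message to each neighbor. Messages may contain real numbers, and arithmetic is exact.

### 2.2 Submodular Utility Function

**Assumption 2** *Each $U_\tau$ is nondecreasing, submodular and normalized, that is, $U_\tau(\emptyset)=0$.*

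The curvature is

$$\kappa=\max_{\tau,\,a:\ U_\tau(\{a\})>0}\left(1-\frac{U_\tau(\mathcal A)-U_\tau(\mathcal A\setminus\{a\})}{U_\tau(\{a\})}\right).$$

Our algorithms do not need to know $\kappa$. For $a\in\mathcal A_\tau$ and $A\subset\mathcal A_\tau$, define

$$\ell_{a\tau}=U_\tau(\mathcal A_\tau)-U_\tau(\mathcal A_\tau\setminus\{a\}),\qquad g_\tau(A)=U_\tau(A)-\sum_{a\in A}\ell_{a\tau}.$$

Then $U=g+\ell$, where $g(\Pi)=\sum_\tau g_\tau(A_\tau(\Pi))$ and $\ell(\Pi)=\sum_{(a,\tau)\in\Pi}\ell_{a\tau}$. The *default task* $\bar\tau_a$ of agent $a$ is a maximizer of $\ell_{a\tau}$ over $\mathcal T_a$. By monotonicity we may assume that $\Pi^*$ gives every agent $a$ a task $\tau_a^*$. Put

$$g^*=g(\Pi^*),\qquad \ell^*=\ell(\Pi^*),\qquad \Gamma=\kappa U(\Pi^*).$$

**Lemma 1** *The function $g$ is normalized, nondecreasing and submodular, and $g(\Pi)\le\Gamma$ for every feasible $\Pi$. Consequently,*

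$$\ell^*+(1-1/e)g^*-\varepsilon\Gamma\ \ge\ (1-\kappa/e-\varepsilon\kappa)\,U(\Pi^*).\tag{1}$$

**Proof** By submodularity, $\ell_{a\tau}$ is the smallest marginal value of $a$ within $\mathcal A_\tau$. This gives the first claim. Also $\ell_{a\tau}\ge(1-\kappa)U_\tau(\{a\})$, so subadditivity gives $\ell(\Pi)\ge(1-\kappa)U(\Pi)$. Hence $g(\Pi)\le\kappa U(\Pi)\le\Gamma$. The left side of (1) equals $U(\Pi^*)-g^*/e-\varepsilon\Gamma$. □

In particular, selecting the default tasks yields utility at least $\ell^*\ge(1-\kappa)U(\Pi^*)$ without communication.

### 2.3 Asynchronous Execution and the Greedy Benchmark

In each time step an agent is either active or inactive. An inactive agent only receives messages.

**Assumption 3** *Every agent is active at least once in any $W$ consecutive time steps.*

**Theorem 1** ([17, Thm. 2]) *Under Assumptions 2 and 3, the distributed greedy algorithm stops within $WN$ steps with efficiency ratio at least $1/(1+\kappa)$. This ratio is tight for that algorithm.*

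We call the agent of $\mathcal A_\tau$ with the smallest identifier the *host* of $\tau$. The host can evaluate $U_\tau$ and is a neighbor of all other agents in $\mathcal A_\tau$. An *exchange* consists of two communication rounds. First, each agent sends a possibly empty message to the host of each of its tasks. Then each host processes the agents of its task one at a time, in a fixed order, and replies to them.

The following lemma is the usual synchronizer argument [1].

**Lemma 2** *Under Assumption 3, an algorithm consisting of $R$ exchanges can be executed within $(2R+1)W$ time steps, without a common clock or knowledge of $W$. For fixed random bits, its output does not depend on the activation schedule.*

**Proof** Tag each message with its exchange number. An active agent performs every operation whose input messages have all arrived. By induction, the requests of exchange $r$ are sent by step $(2r-1)W$ and the replies by step $2rW$. Every operation has the same inputs as in the synchronous execution. □

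## 3 A Distributed Local Search Algorithm

### 3.1 The Algorithm

Let $q\ge3$ be the least integer with $8\ln q\le\varepsilon q$, so that $q=O(\varepsilon^{-1}\log\varepsilon^{-1})$. Set

$$\delta=\frac1q,\qquad h=\frac{\delta^4}{3},\qquad n=\frac{1-2\delta}{h},\qquad p_t=\delta+th,\qquad w_t=(1-\delta)(1-h)^{n-t}$$

for $0\le t\le n$. Note that $n$ is an integer and $\delta\le p_t\le1-\delta$.

An *element* is a triple $z=(a,\tau,i)$ with $\tau\in\mathcal T_a$ and a *color* $i\in\{1,\dots,q\}$. Write $\ell(z)=\ell_{a\tau}$. For a set $X$ of elements and a set $J$ of colors, let $X_J$ be the set of pairs that occur in $X$ with a color in $J$. Define

$$\Phi_p(X)=\mathbb E\,g(X_J),\qquad \Phi_p(z\mid X)=\Phi_p(X\cup\{z\})-\Phi_p(X),$$

where $J$ contains each color independently with probability $p$. The function $\Phi_p$ is nondecreasing, submodular and a sum over tasks.

Each agent $a$ holds one element $z_a$ as its tentative selection. The algorithm makes $n$ *sweeps*, each with one *stage* per color. A stage has three parts.

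1. **Pricing.** The hosts tell the agents of that color what their current elements contribute.
2. **Proposals.** These agents try their tasks in turn, and move whenever the improvement exceeds a small margin.
3. **Release.** The hosts delete the abandoned elements.

**Algorithm 1** Distributed Local Search

1. Each agent sets $z_a\leftarrow(a,\bar\tau_a,1)$. Let $X=\{z_a:a\in\mathcal A\}$. Each host stores the elements of $X$ at its task.
2. For $t=1,\dots,n$, let $p=p_t$, $w=w_t$ and $\Phi=\Phi_p$. Let $Z_i$ be the set of elements of $X$ with color $i$ at the start of this sweep. For $i=1,\dots,q$, the agents holding elements of $Z_i$ take part in the following stage.
   - **Pricing.** Each host takes its elements of $Z_i$ out of $X$ and puts them back one at a time. Just before putting back $z$, it computes the label $\nu(z)=\Phi(z\mid X)$, which it reports to the holder.
   - **Proposals.** For $j=1,\dots,d$, each participant $a$ sends $\nu(z_a)$ and $\ell(z_a)$ to the host of its $j$-th task $\tau$, if there is one. The host finds the element $z=(a,\tau,k)$ that maximizes $\nu'=\Phi(z\mid X)$ over all colors $k$. If
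   $$(1-\delta)w\nu'+p\,\ell(z)>(1+\delta)w\,\nu(z_a)+p\,\ell(z_a),\tag{2}$$
   the host adds $z$ to $X$ with label $\nu(z)=\nu'$, and the agent *moves* by setting $z_a\leftarrow z$.
   - **Release.** The participants report which elements they hold. Elements that are no longer held are deleted from $X$.
3. Each agent selects the task of $z_a$.

**Information and communication.** The marginal value of an element at $\tau$ depends only on the elements at $\tau$. The host computes it exactly with at most $2^{q+1}$ evaluations of $U_\tau$. Initialization takes one exchange, and each stage takes $d+2$ exchanges.

**Theorem 2** *Under Assumptions 1 and 2, Algorithm 1 is deterministic and returns a feasible profile $\Pi^L$ with*

$$U(\Pi^L)\ge(1-\kappa/e-\varepsilon\kappa)\,U(\Pi^*).$$

*It uses $O(q^5d)$ communication rounds and evaluates each $U_\tau$ at most $2^{O(q)}|\mathcal A_\tau|$ times, where $q=O(\varepsilon^{-1}\log\varepsilon^{-1})$. Under Assumption 3, it stops within $O(Wq^5d)$ time steps.*

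**Remark 1** We have $1/(1+\kappa)\le1-\kappa/2$ and $1/e+1/8<1/2$. So $\varepsilon=1/8$ improves the ratio of Theorem 1 for all $\kappa>0$ at once. In exchange, our agents wait for their neighbors' messages and commit only at the end.

**Remark 2** Suppose that agent $a$ may select $n_a$ tasks. Replace it by $n_a$ copies, and evaluate a set of copies by the set of their originals. This preserves Assumption 2, the optimum and $d$, although the curvature may become $1$. Theorem 2 then gives the ratio $1-1/e-\varepsilon$, compared with $1/2$ in [17, Appendix A].

### 3.2 Proof of Theorem 2

There are $nq\le3q^5$ stages. In one sweep, each agent is priced once and proposes once to each of its tasks. Together with Lemma 2, this gives the resource bounds.

For the ratio, let $S_t$ be the set of held elements after sweep $t$, with $S_0$ the initial set, and define

$$\Psi_t(S)=w_t\Phi_{p_t}(S)+p_t\,\ell(S).$$

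We will show that every sweep raises this potential enough, either through the moves or through the growth of $p$ and $w$.

Fix a sweep $t\ge1$, and write $S=S_{t-1}$, $p=p_t$, $w=w_t$ and $\Phi=\Phi_p$. Since $\Phi$ is a sum over tasks, we may regard simultaneous operations of different hosts as sequential.

During its stage, the *value* of agent $a$ is $w\nu(z_a)+p\ell(z_a)$. Consider a move from an element with label $\nu$ to one with label $\nu'$. By (2), it raises the value by more than $\delta w(\nu+\nu')$. Let $\Delta_a$ be the total increase in the value of $a$, and let $V_a$ be the sum of $\nu+\nu'$ over its moves. With $\Delta=\sum_a\Delta_a$ and $V=\sum_aV_a$, we have

$$\delta wV_a\le\Delta_a,\qquad \delta wV\le\Delta.\tag{3}$$

An accepted element $z$ is never already in $X$. Otherwise $\nu'=0$ and the agent has held $z$ in this stage. Its current value is then at least $p\ell(z)$, which contradicts (2).

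Let $\Phi^{+i}$ and $\Phi^{-i}$ be defined like $\Phi$, but conditioned on $i\in J$ and on $i\notin J$, respectively. Put

$$\phi=\Phi(S),\qquad D_i=\Phi^{+i}(S)-\Phi^{-i}(S)\ge0,\qquad \phi'=\sum_iD_i=\frac{d}{dp}\Phi_p(S).$$

Then $\phi-\Phi^{-i}(S)=pD_i$ and $\Phi^{+i}(S)\le\phi+D_i$. By submodularity each $D_i$ is nonincreasing in $p$, so $\Phi_p(S)$ is concave in $p$. Since $\Phi_0(S)=0$, concavity and Lemma 1 give

$$p\phi'\le\phi\le\Gamma,\qquad \Phi_{p-h}(S)\le\phi-h\phi'.\tag{4}$$

Let $\nu_a^0$ be the label that agent $a$ receives in pricing. Let $\mu_a$ be the number $\nu'$ computed when $a$ proposes to $\tau_a^*$. These quantities are computed at different times. The next lemma relates all of them to the single set $S$.

**Lemma 3** *The following inequalities hold.*

*(a)* $\Psi_t(S_t)\ge\Psi_t(S)+\Delta$.

*(b)* $\sum_a\nu_a^0\le p\phi'+V/\delta^2$.

*(c)* $\sum_a\mu_a\ge p(g^*-\phi-\delta\phi')-V$.

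**Proof** (a) Inserting an accepted element raises $\Phi(X)$ by its label. In a release, delete the abandoned elements in the reverse of the order in which they were labeled. When $z$ is deleted, every element that was present when $z$ was labeled is still present. By submodularity, $\Phi(X)$ falls by at most $\nu(z)$. Each move inserts one element and abandons one, so summing over the moves proves (a).

(b) Every marginal value of $\Phi^{-i}$ is at most $1/(1-p)\le1/\delta$ times the corresponding marginal value of $\Phi$. Hence deleting $z$ in a release lowers $\Phi^{-i}(X)$ by at most $\nu(z)/\delta$.

Let $X$ be the set at the start of stage $i$. It still contains $Z_i$, and the prices of this stage add up to $\Phi(X)-\Phi(X\setminus Z_i)$. With sums taken over the earlier moves of the sweep,

$$\Phi(X)\le\phi+\sum\nu',\qquad \Phi(X\setminus Z_i)\ge\Phi^{-i}(X)\ge\Phi^{-i}(S)-\frac1\delta\sum\nu .$$

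So the prices of stage $i$ add up to at most $pD_i+V/\delta$. Summing over the $1/\delta$ stages proves (b).

(c) Let $Y$ consist of $S$ and all elements accepted in the sweep. Then $X\subset Y$ throughout the sweep, and $\Phi(Y)\le\phi+V$ by submodularity. For a color $k$, let $O_k=\{(a,\tau_a^*,k):a\in\mathcal A\}$. Since the host maximizes over colors,

$$\sum_a\mu_a\ge\sum_{z\in O_k}\Phi(z\mid Y)\ge\Phi(Y\cup O_k)-\Phi(Y)\ge\Phi(S\cup O_k)-\phi-V.$$

Conditioning on whether $k\in J$ gives

$$\Phi(S\cup O_k)-\phi\ge p\big(g^*-\Phi^{+k}(S)\big)\ge p(g^*-\phi-D_k).$$

Averaging over $k$ proves (c). □

**Lemma 4** $\ \Psi_t(S_t)-\Psi_{t-1}(S_{t-1})\ge h\,(w_tg^*+\ell^*-4\delta\Gamma/p_t)$.

**Proof** Let $z_a^0$ be the element of $a$ in $S$, and let $z$ be the element it holds just after proposing to $\tau_a^*$. Whether or not that proposal is accepted,

$$(1-\delta)w\mu_a+p\,\ell_{a\tau_a^*}\le w\nu(z)+p\,\ell(z)+\delta w\nu(z).$$

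The value $w\nu(z)+p\ell(z)$ exceeds the agent's initial value by at most $\Delta_a$. Also $\nu(z)\le\nu_a^0+V_a$. By (3), the right side is therefore at most

$$(1+\delta)w\nu_a^0+p\,\ell(z_a^0)+2\Delta_a .$$

Sum over $a$, apply Lemma 3(b) and (c), and divide by $p$:

$$(1-\delta)w(g^*-\phi-\delta\phi')+\ell^*\le(1+\delta)w\phi'+\ell(S)+\frac{wV+2wV/\delta^2+2\Delta}{p}.$$

By (3) and $p\ge\delta$, the last fraction is at most $(\delta^{-2}+2\delta^{-4}+2\delta^{-1})\Delta\le\Delta/h$. Using $w\le1$ and $g^*\le\Gamma$, we obtain

$$w(\phi+\phi')+\ell(S)+\Delta/h\ge wg^*+\ell^*-\delta\Gamma-2\delta\phi'.\tag{5}$$

Next, $w_{t-1}=(1-h)w$. By (4) and $h\le\delta$,

$$\begin{aligned}\Psi_t(S)-\Psi_{t-1}(S)&\ge w\phi-(1-h)w(\phi-h\phi')+h\,\ell(S)\\&\ge h\big(w(\phi+\phi')+\ell(S)-\delta\phi'\big).\end{aligned}$$

Add Lemma 3(a) to this inequality and apply (5). The lemma follows because $\delta\Gamma+3\delta\phi'\le4\delta\Gamma/p$ by (4). □

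We can now prove the bound. The agents start at their default tasks, so $\Psi_0(S_0)\ge\delta\ell^*$. Since $w_n=p_n=1-\delta$, we also have $\Psi_n(S_n)\le(1-\delta)U(\Pi^L)$. Furthermore,

$$nh=1-2\delta,\qquad \sum_{t=1}^n hw_t=w_n-w_0\ge(1-\delta)(1-e^{2\delta-1}),\qquad \sum_{t=1}^n\frac h{p_t}\le\ln q .$$

Sum Lemma 4 over $t$ and divide by $1-\delta\ge2/3$. Since $e^{2\delta-1}\le1/e+2\delta$,

$$U(\Pi^L)\ge\ell^*+(1-1/e)g^*-(2+6\ln q)\,\delta\,\Gamma.$$

By the choice of $q$ we have $(2+6\ln q)\delta\le\varepsilon$. Inequality (1) completes the proof. □

## 4 A Distributed Bidding Algorithm

Algorithm 1 visits an agent's tasks one by one. To save rounds, we now let an agent offer fractions of itself to many tasks at once. The difficulty is that the agent does not know what return to ask for, because its competitors can reduce all of its marginal values by an arbitrary factor.

### 4.1 The Algorithm

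In this section, redefine $n=\lceil8/\varepsilon\rceil$, $\delta=1/n$ and $w_i=(1+\delta)^{i-1-n}$. Set

$$K=\lceil(\ln d)^{1/5}\rceil,\quad D=\lceil\log_Kd\rceil,\quad J=1+\lceil\log_2(d/\delta)\rceil,\quad L=1+\lceil\log_{1+\delta}(2J/\delta)\rceil,$$

$$T=n\big(D+KL(L+1)\big),\quad \rho=\frac{1-4\delta}{T},\quad \eta=LK\rho,\quad R=n(1+D+K+T).$$

The algorithm maintains a number $x_{a\tau}$, initially zero, for each admissible pair. Let $G(x)$ be the expected value of $g$ when each pair is present independently with probability $x_{a\tau}$. The function $G$ is affine in each coordinate. By submodularity, its partial derivatives $\partial_{a\tau}G$ are nonincreasing in $x$.

There are $n$ phases. Let $c_{a\tau}=\ell_{a\bar\tau_a}-\ell_{a\tau}\ge0$. In phase $i$, the *score* of $(a,\tau)$ is

$$w_i\,\partial_{a\tau}G(x)-c_{a\tau}.$$

**Quotes.** Agents include $c_{a\tau}$ in their messages. In every exchange, when the host of $\tau$ processes $a$, it estimates the current score. For $\partial_{a\tau}G(x)$ it uses the mean of $R(nd|\mathcal A_\tau|)^2$ fresh samples of $g_\tau(A\cup\{a\})-g_\tau(A)$. Here $A$ contains each $a'\in\mathcal A_\tau\setminus\{a\}$ independently with probability $x_{a'\tau}$. The *quote* is the smallest estimate of this score made so far in the phase. It is $+\infty$ before the first estimate.

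**Bids.** To *bid $y$ at threshold $\theta$*, an agent splits the amount $y$ equally among the tasks whose last quote was at least $\theta$. If there are none, it offers nothing. A host accepts its share $y'$ exactly when the new quote is still at least $\theta$. It then adds $\delta y'$ to $x_{a\tau}$ before processing the next agent. Its reply contains the new quote. An agent may place several bids in one exchange.

**Algorithm 2** Distributed Bidding

In each phase $i=1,\dots,n$, every agent performs the following steps. It places no further bids in a phase once its largest quote is nonpositive.

1. **Opening** (one exchange). Bid $\delta$ at threshold $0$. Let $m_1$ be the largest quote afterwards.
2. **Calibration** ($D+K$ exchanges). For each $j=0,\dots,J-1$, bid $\delta/J$ at threshold $2^{-j}m_1$ in every exchange, until the amount accepted at that threshold is at least $\delta/J$. Let $m_2$ be the largest quote at the end of this step.
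3. **Pacing** ($T$ exchanges). Let $\theta_j=(1+\delta)^{j-L}m_2$ for $j=1,\dots,L$. Let $s_t$ be the amount accepted in the first $t$ pacing exchanges, minus $\rho t$. In exchange $t$, bid $K\rho$ at threshold $\theta_j$ for every $j$ with $s_{t-1}\le j\eta$.

After the last phase, each agent $a$ independently selects $\tau$ with probability $x_{a\tau}$. With the remaining probability it selects $\bar\tau_a$.

The number $s_t$ measures how far the agent is ahead of a uniform spending schedule. The further ahead it is, the more of its low thresholds it withdraws.

**Theorem 3** *(a) Under Assumptions 1 and 2, Algorithm 2 returns a feasible profile $\Pi^B$ with*

$$\mathbb E\,U(\Pi^B)\ge(1-\kappa/e-\varepsilon\kappa)\,U(\Pi^*).$$

*On every run, it uses*

$$2R=O\!\left(\varepsilon^{-2}\frac{\log d}{\log\log d}+\varepsilon^{-5}\right)$$

*communication rounds and $\mathrm{poly}(|\mathcal A_\tau|,d,1/\varepsilon)$ evaluations of each $U_\tau$. Under Assumption 3, it stops within $(2R+1)W$ time steps.*

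*(b) The dependence on $d$ is tight. Let $\kappa\in(0,1]$, $\gamma\in(0,1)$, and let $k\ge0$ be an integer with*

$$d\ge2\lceil(16k+34)/\gamma\rceil^{2k+4}.$$

*For every $k$-round algorithm, there is an instance satisfying Assumptions 1 and 2, with curvature $\kappa$, on which the expected efficiency ratio is at most $1-\kappa+\gamma\kappa$. This holds even with unlimited computation and message size, shared randomness, and knowledge of $N$, $M$ and $\kappa$. Hence, for fixed $\gamma$, guaranteeing a larger ratio requires $\Omega(\log d/\log\log d)$ rounds.*

### 4.2 Proof of Theorem 3

#### 4.2.1 Proof of the bound

We first analyze one agent in one phase. Its *credit* is the sum, over its accepted shares, of the share times the quote at acceptance. The following lemma uses nothing about the quotes except that they are nonincreasing within the phase.

**Lemma 5** *Let $m$ be the agent's largest quote at the end of a phase. Its total accepted amount in the phase is at most $1$, and its credit is at least $(1-6\delta)\max\{m,0\}$.*

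**Proof** The opening spends at most $\delta$, and the calibration at most $2\delta$. During pacing, the agent bids only when $s_{t-1}\le L\eta$, and it bids at most $\eta$ per exchange. So $s_T\le(L+1)\eta\le\delta$, and pacing spends $\rho T+s_T\le1-3\delta$. This proves the first claim.

Every term of the credit is nonnegative, so assume $m>0$. Then $m\le m_2\le m_1$. Call an exchange after the opening *slow* for $\theta$ if it reduces the number of tasks with quote at least $\theta$ by a factor larger than $K$. We use two facts.

- In an exchange that is not slow for $\theta$ and ends with some quote at least $\theta$, at least a $1/K$ fraction of a bid at $\theta$ is accepted.
- As long as some quote remains at least $\theta$, at most $D$ exchanges have been slow for $\theta$.

*Opening and calibration.* We claim that these two steps earn credit at least $\delta m_2/(2J)$. The opening earns at least $\delta m_1/d$, which suffices if $m_2\le\delta m_1/d$. Otherwise, some calibration threshold lies in $[m_2/2,m_2]$. At least $K$ calibration exchanges are not slow for this threshold, so the amount accepted at it reaches $\delta/J$. This proves the claim. Since $\theta_1\le\delta m_2/(2J)$, the lemma holds if $m\le\theta_1$.

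*Pacing.* If $m>\theta_1$, choose $j$ with $\theta_j\le m\le(1+\delta)\theta_j$. Let $\lambda_t$ be the amount accepted at thresholds below $\theta_j$ in pacing exchange $t$. Let $\chi_t=1$ if that exchange is slow for $\theta_j$, and $\chi_t=0$ otherwise. Put $\psi_t=\max\{j\eta-\rho-s_t,0\}$. We claim that

$$\psi_t\le\psi_{t-1}-\lambda_t+\rho\chi_t.\tag{6}$$

If $s_{t-1}>j\eta$, then $\lambda_t=0$ and $s_t>j\eta-\rho$. So $\psi_t=0$ and (6) holds.

If $s_{t-1}\le j\eta$, the agent bids $K\rho$ at $\theta_j$. Hence $s_t\ge s_{t-1}+\lambda_t-\rho\chi_t$, which gives (6) when $\lambda_t=0$. When $\lambda_t>0$, a lower threshold was used, so $s_{t-1}\le(j-1)\eta$. Then $\psi_{t-1}\ge\eta-\rho\ge(L-1)K\rho\ge\lambda_t$, and (6) follows again.

Now sum (6) over $t$. Since $\psi_0=j\eta-\rho$ and $\psi_T\ge j\eta-\rho-s_T$, we get $\sum_t\lambda_t\le s_T+\rho D$. The amount accepted at thresholds at least $\theta_j$ is therefore

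$$\rho T+s_T-\sum_t\lambda_t\ge\rho(T-D)\ge(1-4\delta)(1-\delta).$$

Each unit of this amount earns at least $m/(1+\delta)$. So the credit is at least $(1-6\delta)m$. □

By Lemma 5, $\sum_\tau x_{a\tau}\le n\delta=1$ on every run, so the algorithm is well defined. Let $E_{a\tau}$ be the largest absolute error among the $R$ estimates of $\partial_{a\tau}G$, and let $\mathcal E=\sum_{a,\tau}E_{a\tau}$.

**Lemma 6** $\ \mathbb E\,\mathcal E\le\delta\Gamma/2$.

**Proof** Let $u_\tau=\max_{a\in\mathcal A_\tau}g_\tau(\{a\})$. Every sample lies in $[0,u_\tau]$. Given the past, each estimate is unbiased and has variance at most $u_\tau^2/\big(4R(nd|\mathcal A_\tau|)^2\big)$. Bounding $E_{a\tau}^2$ by the sum of the $R$ squared errors gives

$$\mathbb E\,E_{a\tau}\le\frac{\delta u_\tau}{2d|\mathcal A_\tau|}.$$

It remains to show that $\sum_\tau u_\tau\le d\Gamma$. Attribute each task to an agent attaining $u_\tau$. Let each agent select the task with the largest $u_\tau$ among those attributed to it, if there are any. This feasible profile has $g$-value at least $\sum_\tau u_\tau/d$, and Lemma 1 applies. □

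We can now prove the bound. Let $x^i$ be the vector after phase $i$, with $x^0=0$. Define

$$F_i(x)=w_iG(x)-c\cdot x,\qquad c^*=\sum_ac_{a\tau_a^*}.$$

Accepting a share $y$ in phase $i$ raises $F_i$ by $\delta y$ times the current score. That score is at least the quote minus $E_{a\tau}$. If $m_a$ denotes the largest quote of $a$ at the end of the phase, Lemma 5 gives

$$F_i(x^i)-F_i(x^{i-1})\ge\delta\Big((1-6\delta)\sum_am_a-\mathcal E\Big).$$

Scores do not increase within a phase. Hence every quote of $(a,\tau)$ in phase $i$ is at least the score at $x^i$ minus $E_{a\tau}$. Monotonicity and submodularity also give $\sum_a\partial_{a\tau_a^*}G(x)\ge g^*-G(x)$. Therefore

$$\sum_am_a\ge\beta_i-\mathcal E,\qquad\text{where }\ \beta_i=w_i\big(g^*-G(x^i)\big)-c^*\le\Gamma.$$

Since $F_{i+1}(x^i)=F_i(x^i)+\delta w_iG(x^i)$, it follows that

$$F_{i+1}(x^i)-F_i(x^{i-1})\ge\delta\,(w_ig^*-c^*-6\delta\Gamma-2\mathcal E).$$

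Sum over $i$, using $w_{n+1}=1$ and $\sum_{i=1}^n\delta w_i=1-w_1\ge1-1/e-\delta$. This yields

$$G(x^n)-c\cdot x^n\ge(1-1/e)g^*-c^*-7\delta\Gamma-2\mathcal E.$$

Condition on $x^n$. For each task $\tau$, the agents select $\tau$ independently, with probabilities at least $x^n_{a\tau}$. Since $g$ is a sum over tasks, the conditional mean of $g(\Pi^B)$ is at least $G(x^n)$. The conditional mean of $\ell(\Pi^B)$ is $\ell^*+c^*-c\cdot x^n$. With Lemma 6,

$$\mathbb E\,U(\Pi^B)\ge\ell^*+(1-1/e)g^*-8\delta\Gamma,$$

and (1) gives the ratio.

Finally, $D=\Theta(\log d/\log\log d)$ and $L=O(n\log(n\log d))$. If $n\le(\ln d)^{1/3}$, then $KL^2=O\big((\log d)^{13/15}(\log\log d)^2\big)=O(D)$. Otherwise $KL^2=O(n^{13/5}\log^2n)=O(n^3)$. So $R=O(n^2D+n^5)$. Each $U_\tau$ is evaluated $O(R^2n^2d^2|\mathcal A_\tau|^3)$ times, and Lemma 2 gives the asynchronous bound. □

#### 4.2.2 Proof of the tightness of the round bound

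We construct a bipartite graph of agents and tasks in which most agents have one useful task but cannot recognize it. Put

$$B=2k+2,\qquad H=B+1,\qquad b=\lceil(16k+34)/\gamma\rceil.$$

Every vertex has a *type* $\sigma$, and every type has an *upward label* $u(\sigma)$. There are two root types of depth $0$: an agent type $\alpha$ and a task type $\omega$. Each is regarded as the parent of the other, and $u(\alpha)=u(\omega)=0$. A type $\sigma$ of depth less than $B$ has a child type $\sigma i$ for each $i\in\{0,\dots,H\}\setminus\{u(\sigma)\}$. This child lies on the opposite side of the graph and has $u(\sigma i)=i+1$.

A type of depth $m$ has $n_0b^{-m}$ vertices. A vertex of type $\sigma$ has $b^i$ neighbors of each child type $\sigma i$, and $b^{u(\sigma)}$ neighbors of the parent type. At this vertex, we label those edges $i$ and $u(\sigma)$, respectively. Types and labels are not shown to the algorithm.

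Such a graph exists when $n_0$ is a large power of $b$. Join the two root types by a perfect matching. Join $\sigma$ to $\sigma i$ by disjoint complete bipartite graphs with sides of size $b^{i+1}$ and $b^i$.

We may also assume that the girth exceeds $2B+1$. Free groups are residually finite, so there is a finite group with one generator $s_f$ per edge $f$ in which no nonempty reduced word of length at most $2B+1$ is the identity. Replace each vertex by one copy per group element $\zeta$. For each edge $f=\{a,\tau\}$, join $(a,\zeta)$ to $(\tau,\zeta s_f)$. This removes all short cycles, preserves the neighbor counts, and only rescales $n_0$.

All degrees are at most $2b^{H+1}\le d$. The number of vertices of non-root type is at most

$$2n_0\sum_{m\ge1}\Big(\frac{H+1}{b}\Big)^m\le\frac{4(H+1)}{b}\,n_0.\tag{7}$$

Consider a vertex of type $\sigma$ and one of its edges with label $j$. Let $\mathcal V_s(\sigma,j)$ be the unlabeled rooted tree of non-backtracking walks of length at most $s$ from this vertex that do not begin with that edge. Call $\sigma$ *$h$-low* if it and all its ancestors have upward label at most $h$.

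**Lemma 7** *Let $s\ge0$ and $0\le h\le H-s$, and let $\sigma,\sigma'$ be $h$-low types of depth at most $B-s$.*

*(a) $\mathcal V_s(\sigma,j)\cong\mathcal V_s(\sigma',j')$ for all labels $j,j'\le h$ present at these types.*

*(b) If $\pi$ is a possibly empty word such that $\sigma\pi$ and $\sigma'\pi$ are types of depth at most $B-s$, then $\mathcal V_s(\sigma\pi,j)\cong\mathcal V_s(\sigma'\pi,j)$ for every common label $j$.*

**Proof** We use induction on $s$. The case $s=0$ is trivial, so let $s\ge1$.

If $\pi$ is nonempty, the types $\sigma\pi$ and $\sigma'\pi$ have the same labels with the same multiplicities. Edges with equal labels lead to types $\sigma\pi'$ and $\sigma'\pi'$ for a common word $\pi'$, and they have equal labels at their far ends. Part (b) for $s-1$ matches the subtrees.

It remains to compare $\sigma$ and $\sigma'$ themselves. Both have $b^i$ edges of label $i$ for each $0\le i\le H$.

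- Edges of label $i>h$ lead to $\sigma i$ and $\sigma'i$, with far label $i+1$. Their subtrees agree by part (b) for $s-1$.
- Edges of label at most $h$ lead to $(h+1)$-low types, with far label at most $h+1$. All of their subtrees are isomorphic to one another by part (a) for $s-1$ and $h+1$.

Now omit one edge on each side, where the two omitted edges either both have label at most $h$ or have the same label. The remaining multisets of subtrees are equal. This proves (a), and also (b) for the empty word. □

Let admissibility be adjacency in this graph, and set

$$U_\tau(A)=(1-\kappa)\,|A\cap\mathcal A_\tau|+\kappa\min\{1,|A\cap\mathcal A_\tau|\}.$$

These utilities satisfy Assumption 2 and have curvature $\kappa$. Assign the identifiers of the agents and of the tasks by uniformly random permutations.

After $k$ rounds, an agent's selection depends only on globally shared data and on its ball of radius $B$ in the bipartite graph, including the identifiers and random bits in that ball. By the girth condition, the ball is a tree.

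For an agent of type $\alpha$, the branch through its matched task is $\mathcal V_{B-1}(\omega,0)$. Its $b$ branches of label $1$ are copies of $\mathcal V_{B-1}(\alpha1,2)$. By Lemma 7(a) with $h=2$, these $b+1$ branches are isomorphic. Swapping two of them preserves the distribution of the identifiers and random bits. So the agent selects its matched task with probability at most $1/(b+1)$.

Let $C$ be the number of tasks selected by at least one agent. Each such task has non-root type, or is selected by an agent of non-root type, or is selected by its matched agent. By (7),

$$\mathbb E\,C\le\frac{4H+5}{b}\,n_0\le\frac{\gamma n_0}{2},\qquad N\le\Big(1+\frac\gamma2\Big)n_0 .$$

The algorithm's utility is at most $(1-\kappa)N+\kappa C$. The matching between the root types shows that $U(\Pi^*)\ge(1-\kappa)N+\kappa n_0$, and clearly $U(\Pi^*)\le N$. The expected efficiency ratio is therefore at most

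$$1-\kappa\,\frac{1-\gamma/2}{1+\gamma/2}\le1-\kappa+\gamma\kappa .$$

The same bound holds for some fixed choice of identifiers. □

## 5 Conclusion

When the agents know a bound $d$ on the size of the admissible task sets, local information and communication suffice for the efficiency ratio $1-\kappa/e-\varepsilon\kappa$. For fixed $\varepsilon\le1/2$ and $\kappa>0$, attaining it in expectation takes $\Theta(\log d/\log\log d)$ rounds, and attaining it deterministically takes at most $O(d)$ rounds. The optimal deterministic round count remains open. Our constants are large and we have not tested the algorithms numerically, so reducing the dependence on $\varepsilon$ is a second natural question.

## References

[1] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4), 1985.

[2] S. Balseiro and Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science*, 65(9), 2019.

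[3] R. Bar-Yehuda, K. Censor-Hillel, and G. Schwartzman. A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. arXiv:1602.03713, 2016.

[4] R. Bar-Yehuda, K. Censor-Hillel, M. Ghaffari, and G. Schwartzman. Distributed approximation of maximum independent set and maximum matching. arXiv:1708.00276, 2017.

[5] N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. In *FOCS*, 2024.

[6] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: Matchings, matroids, and more. *Mathematical Programming*, 154, 2015.

[7] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7(3), 1984.

[8] A. Ene, H. L. Nguyen, and A. Vladu. Submodular maximization with matroid and packing constraints in parallel. arXiv:1808.09987, 2018.

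[9] M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 83, 2021.

[10] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2), 2014.

[11] A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.

[12] C.-C. Huang, T. Thiery, and J. Ward. Improved multi-pass streaming algorithms for submodular maximization with matroid constraints. In *APPROX*, 2020.

[13] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. *Journal of the ACM*, 63(2), 2016.

[14] J. Łącki, S. Mitrović, S. Ramachandran, and W.-H. Sheu. Faster MPC algorithms for approximate allocation in uniformly sparse graphs. arXiv:2506.04524, 2025.

[15] J. Liu, F. Li, X. Jin, Y. Tang, R. Carli, and L. Ballotta. Energy-aware distributed task allocation via local submodular maximization. arXiv:2611.34293, 2026.

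[16] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*, 2008.

[17] G. Qu, D. Brown, and N. Li. Distributed greedy algorithm for multi-agent task assignment problem with submodular utility functions. *Automatica*, 105, 2019. Appendices in the authors' online report.

[18] N. Rezazadeh and S. S. Kia. Distributed strategy selection: A submodular set function maximization approach. arXiv:2107.14371, 2021.

[19] A. Robey, A. Adibi, B. Schlotfeldt, G. J. Pappas, and H. Hassani. Optimal algorithms for submodular maximization with distributed constraints. arXiv:1909.13676, 2019.

[20] M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 42(4), 2017.

[21] J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. In *STOC*, 2008.

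[22] Q. Zhang, Y. Sun, C. Jin, X. Zhang, Y. Shu, P. Zhao, L. Shen, and D. Tao. Effective policy learning for multi-agent online coordination beyond submodular objectives. arXiv:2509.22596, 2025.

## A Tightness of the Ratio

The following bound combines the hidden-partition argument of [16] with the modular mixing of [20]. We include it to show that the barrier $1-\kappa/e$ applies to task assignment itself, and we claim no novelty for the method.

**Proposition 1** *Let $\kappa\in[0,1]$, $\gamma\in(0,1/2)$ and $M=\lceil2\gamma^{-1}\ln(1/\gamma)\rceil$, and let $m$ be a positive integer. For every centralized randomized algorithm that makes at most $Q$ evaluations, there is an instance with $M$ tasks, $Mm$ agents and curvature at most $\kappa$ on which the expected efficiency ratio is at most*

$$\frac{1-\kappa/e}{1-\gamma}+(Q+M)\,e^{-\gamma^2m/2}.$$

**Proof** Make every task admissible to every agent. Partition the agents uniformly at random into sets $P_\tau$ of size $m$. Let $\xi(x)=e^{-x}$ on $[0,\gamma]$ and $\xi(x)=e^{-\gamma}(1+\gamma-x)$ on $[\gamma,1]$. This function is positive, decreasing and convex, and $1-x\le\xi(x)\le e^{-x}$. Define

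$$f_\tau(A)=\min\Big\{1-\gamma,\ 1-\xi\big(|A\cap P_\tau|/m\big)\,e^{-|A\setminus P_\tau|/m}\Big\},\qquad U_\tau(A)=(1-\kappa)\frac{|A|}{m}+\kappa f_\tau(A).$$

Both partial derivatives of $1-\xi(x)e^{-y}$ are nonnegative and nonincreasing in $x$ and $y$. Truncation preserves monotonicity and submodularity, so Assumption 2 holds. The marginal values of $U_\tau$ lie in $[(1-\kappa)/m,\,1/m]$, so the curvature is at most $\kappa$. Assigning $P_\tau$ to $\tau$ gives $U(\Pi^*)\ge(1-\gamma)M$.

Let $\bar f(A)=\min\{1-\gamma,1-e^{-|A|/m}\}$, and fix $A$ and $\tau$. If $|A|\ge m\ln(1/\gamma)$, then $f_\tau(A)=\bar f(A)=1-\gamma$. Otherwise $|A\cap P_\tau|$ has mean at most $\gamma m/2$. By Hoeffding's inequality for sampling without replacement, it exceeds $\gamma m$ with probability at most $e^{-\gamma^2m/2}$. Outside that event, $f_\tau(A)=\bar f(A)$ again.

Fix the algorithm's random bits, and run it with $\bar f$ in place of every $f_\tau$. Its at most $Q$ queries and its $M$ output sets do not depend on the partition. Except with probability $(Q+M)e^{-\gamma^2m/2}$, the true run is identical and has the same utility. In that case, Jensen's inequality bounds the utility by $(1-\kappa)M+\kappa(1-1/e)M=(1-\kappa/e)M$. Averaging over the partition completes the proof. □
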